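\documentclass{article}
\usepackage{amssymb}
\usepackage{eucal}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\dg}{\dagger}
\newcommand{\UN}{\mathcal{U}(N)}
\newcommand{\SUN}{\mathcal{SU}(N)}
\newcommand{\R}{{\mathbb R}}
\newcommand{\I}{\mathbb{I}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Level sets and kinematic traps of the trace fidelity on $\SUN$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Birtea, Ca\c su and Com\u{a}nescu that classifies the critical points of the trace fidelity on $\SUN$, for a target gate in $\SUN$. In particular, this function has non-global local extrema exactly when $N\geq 5$. All saddle points, including those with zero Hessian, are recognized by one observation: two eigenvalues $w,-\overline{w}$ can be moved around the unit circle without changing the determinant or the real part of the trace.
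\end{abstract}

\section{Introduction}

Whether a local search for an optimal quantum control can get stuck has been debated since Rabitz, Hsieh and Rosenthal \cite{rabitz} argued that transition probability landscapes have no traps; see \cite{fouquieres} and \cite{pechen} for the limits of that argument. For the generation of gates with traceless Hamiltonians, traps can be seen already on the group of gates. This note concerns the proof of that fact.

A system with $N\geq 2$ levels evolves on $\SUN$ according to
\begin{equation}\label{control}
\imath\hbar\,\dot U(t)=\Big(H_0+\sum_{j=1}^m u_j(t)H_j\Big)U(t),\qquad U(0)=U_0\in\SUN,
\end{equation}
with traceless Hermitian matrices $H_0,\dots,H_m$ and a control $u\in L^2([0,T],\R^m)$. Writing $U_u$ for the solution, the endpoint map is $\End(u)=U_u(T)$. We call the system \textbf{globally controllable} if $\End$ maps onto $\SUN$. A target gate $A\in\SUN$ determines the \textbf{trace fidelity} and the \textbf{quantum control landscape},
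$$\widetilde G(S)=\re\tr(A^{\dg}S),\quad S\in\SUN,\qquad\qquad J=\frac1N\,\widetilde G\circ\End .$$
A \textbf{trap} is a local extremum that is not global. Critical points and traps of $\widetilde G$ are called \textit{kinematic}. As in \cite{birtea}, a \textit{saddle point} is a critical point that is neither a local maximum nor a local minimum.

De Fouquieres and Schirmer \cite[Section 4.2]{fouquieres} found the critical point condition for $\widetilde G$. From the second derivative at a general critical point, they identified the attractive ones as the gates $\omega A$ with $\omega^N=1$ and $\re\omega>0$. Birtea, Ca\c su and Com\u{a}nescu \cite[Theorems 3.2 and 3.3]{birtea} listed all critical points with their nature, by the embedded gradient vector field method, and concluded that kinematic traps exist precisely for $N\geq5$. On diagonal matrices, $\re\tr S$ is a sum of cosines of angles adding up to a multiple of $2\pi$. The same function governs rings of identical phase oscillators, whose equilibria are analyzed in \cite{berglund} and \cite{buescu}. The latter paper also computes Morse indices, which are not part of the theorem considered here.

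In a proof by second derivatives, the work lies in the saddle points. One has to show that a quadratic form with coefficients of both signs stays indefinite on traceless matrices. Even this leaves the points $\pm\imath A$ undecided when $4$ divides $N$, because the Hessian vanishes there. In \cite{birtea} they are reached as limits of a family of saddle points classified beforehand.
\medskip

In this note both steps are replaced by a single argument of first order: \textit{every critical point other than the gates $\omega A$ with $\re\omega\neq0$ lies on a circle on which $\widetilde G$ is constant and which contains at most two critical points.} Such a point cannot be a local extremum. No Hessian or test direction is needed at these points, and the argument does not depend on the eigenvalue multiplicities or on $N$ modulo $4$. This circle is our contribution. The two other ingredients, the critical point condition and the Taylor expansion at $\omega A$, are in substance those of \cite{fouquieres}, and we include their short proofs.

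\section{Local extrema on the special unitary group $\SUN$}

Throughout, $H$ denotes a traceless Hermitian matrix and $\|X\|=\sqrt{\tr(X^{\dg}X)}$. For $S\in\SUN$, the map $H\mapsto Se^{\imath H}$ is a diffeomorphism from a neighborhood of $0$ onto a neighborhood of $S$ in $\SUN$. We use it to detect critical points and local extrema.

To exclude local extrema we use a well-known principle. Laurent and von Brecht \cite[Claim 1]{laurent} apply it to deep linear networks, and the lemma in the appendix of \cite{birtea} is a close relative.

\begin{lem}\label{level}
Let $f:\SUN\to\R$ be smooth. If $S$ is a limit of non-critical points at which $f$ takes the value $f(S)$, then $S$ is not a local extremum of $f$.
\end{lem}

\begin{proof}
If $S$ maximizes or minimizes $f$ on an open neighborhood, then so does every point of that neighborhood with the same value. All those points are therefore critical.
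\end{proof}

\section{The trace fidelity with a target in $\SUN$}

Put $\widehat G(S)=\re\tr S$. The diffeomorphism $S\mapsto AS$ of $\SUN$ satisfies $\widetilde G(AS)=\widehat G(S)$. It carries the critical points of $\widehat G$ onto those of $\widetilde G$, preserving their values and their nature, so it is enough to study $\widehat G$.

\subsection{Locating the kinematic critical points}

\begin{prop}\label{critical}
A matrix $S\in\SUN$ is a critical point of $\widehat G$ if and only if all its eigenvalues have the same imaginary part.
\end{prop}

\begin{proof}
The eigenvalues of the Hermitian matrix $Y=\frac{1}{2\imath}(S-S^{\dg})$ are the imaginary parts of those of $S$, and
$$\frac{d}{dt}\Big|_{t=0}\widehat G(Se^{\imath tH})=-\im\tr(SH)=-\tr(YH).$$
This vanishes for all traceless Hermitian $H$ exactly when $Y$ is a multiple of $\I_N$.
\end{proof}

A horizontal line that meets the unit circle does so in points $\overline z$ and $-z$, with $\re z\geq0$, which coincide when $z=\pm\imath$. Hence the critical points are exactly the matrices
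\begin{equation}\label{list}
V^{\dg}\diag(\overline z\,\I_k,\,-z\,\I_{N-k})\,V,\qquad z^{N-2k}=(-1)^{N-k},
\end{equation}
where $V\in\UN$, $0\leq k\leq N$, $|z|=1$ and $\re z\geq 0$. The equation for $z$ says that the determinant is $1$. The critical value is $(2k-N)\re z$.

\subsection{Classifying the kinematic critical points}

\begin{thm}\label{main}
Let $N\geq2$. The critical points of $\widehat G$ on $\SUN$ have the following nature.
\begin{enumerate}[(i)]
\item For $\omega^N=1$, the matrix $\omega\I_N$ is a strict local maximum if $\re\omega>0$ and a strict local minimum if $\re\omega<0$.
\item All other critical points are saddle points. These are the non-scalar critical points and, when $4$ divides $N$, the matrices $\pm\imath\I_N$.
\item The only global maximum is $\I_N$. Non-global local maxima exist if and only if $N\geq5$.
\item For even $N$ the only global minimum is $-\I_N$, and for odd $N$ the global minima are $-e^{\pm\imath\pi/N}\I_N$. Non-global local minima exist if and only if $N\geq6$.
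\end{enumerate}
\end{thm}

\begin{proof}
$(i)$ Since $\tr H=0$, the exponential series gives
$$\widehat G(\omega e^{\imath H})=\widehat G(\omega\I_N)-\tfrac12(\re\omega)\|H\|^2+O(\|H\|^3).$$

$(ii)$ Let $S$ be any other critical point. Counted with multiplicity, its eigenvalues include a pair $\lambda,-\overline\lambda$. Indeed, if $S$ is not scalar, any two distinct eigenvalues form such a pair by Proposition \ref{critical}, and if $S=\pm\imath\I_N$, any two eigenvalues do. The pair has product $-1$ while $\det S=1$, so there is a third eigenvalue $\lambda_3$. Diagonalize $S$ by a unitary matrix $V$ and let the pair move:
$$S(w)=V^{\dg}\diag(w,-\overline w,\lambda_3,\dots,\lambda_N)\,V,\qquad |w|=1,\qquad S(\lambda)=S.$$
Because
$$w\cdot(-\overline w)=-1\qquad\text{and}\qquad\re(w-\overline w)=0,$$
every $S(w)$ belongs to $\SUN$ and satisfies $\widehat G(S(w))=\widehat G(S)$. But $S(w)$ is critical only if $\im w=\im\lambda_3$, which holds for at most two values of $w$. Letting $w\to\lambda$, Lemma \ref{level} shows that $S$ is a saddle point.
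\medskip

$(iii)$ Global extrema exist by compactness, and by $(ii)$ all local extrema are listed in $(i)$. So it remains to compare the values $N\re\omega$. The largest occurs only at $\omega=1$. The next is $N\cos(2\pi/N)$, which is positive exactly when $N\geq5$.
\medskip

$(iv)$ Write the $N$-th roots of unity as $\omega=-e^{\pm\imath\pi\ell/N}$, with $0\leq\ell\leq N$ and $\ell\equiv N\pmod 2$. Then $\re\omega$ increases strictly with $\ell$ and is negative exactly when $\ell<N/2$. The global minima correspond to $\ell=0$ for even $N$ and to $\ell=1$ for odd $N$. The next value, $\ell=2$ or $\ell=3$ respectively, is below $N/2$ exactly when $N\geq6$.
\end{proof}

Together with \eqref{list}, this gives the whole list of \cite[Theorem 3.2]{birtea}, whose parameters are $|\mathcal K_+|=k$ and $\mu=2\im z$. For $0<k<N$ the matrix \eqref{list} is non-scalar or equals $\pm\imath\I_N$, so it is a saddle point. For $k=0$ it is the local minimum $-z\I_N$ and for $k=N$ it is the local maximum $\overline z\,\I_N$, except that $z=\pm\imath$ gives a saddle point in both cases.\footnote{Read literally, part (iii) of \cite[Theorem 3.2]{birtea} omits this exception. Part (ii)(a) of that theorem correctly lists the same matrices $\pm\imath\I_N$ as saddle points.}

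We finish with the consequence for the control problem, which is \cite[Theorem 3.3]{birtea}.

\begin{thm}
Suppose that \eqref{control} is globally controllable and that $A\in\SUN$.
\begin{enumerate}[(i)]
\item If $N\geq5$, then $e^{2\pi\imath/N}A$ is a kinematic trap, and every control reaching it is a trap of $J$. In particular, $J$ is not trap free.
\item If $2\leq N\leq4$, there are no kinematic traps.
\end{enumerate}
\end{thm}

\begin{proof}
The kinematic statements follow from Theorem \ref{main} by the translation $S\mapsto AS$. Let $N\geq5$. By controllability there are controls $u$ with $\End(u)=e^{2\pi\imath/N}A$. Since $\End$ is continuous (see the Appendix), each of them is a local maximum of $J$. Its value is $\cos(2\pi/N)<1$, whereas a control reaching $A$ has value $1$.
\end{proof}

\appendix
\section{Appendix}

For completeness we include the following standard fact.

\begin{lem}
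The map $\End:L^2([0,T],\R^m)\to\SUN$ is continuous.
\end{lem}

\begin{proof}
For two controls $u,v$, the absolutely continuous function $W=U_v^{\dg}U_u$ satisfies $W(0)=\I_N$ and $\imath\hbar\,\dot W=\sum_{j=1}^m(u_j-v_j)\,U_v^{\dg}H_jU_u$ almost everywhere. Integrating, and using the unitary invariance of the norm and the Cauchy--Schwarz inequality, we get
$$\|\End(u)-\End(v)\|=\|W(T)-\I_N\|\leq\frac{\sqrt T}{\hbar}\sum_{j=1}^m\|H_j\|\,\|u_j-v_j\|_{L^2}.$$
\end{proof}

\begin{thebibliography}{9}

\bibitem{berglund} N. Berglund, G. S. Medvedev, G. Simpson, \textit{Metastability in the stochastic nearest-neighbor Kuramoto model of coupled phase oscillators}, arXiv:2412.15136 (2024).

\bibitem{birtea} P. Birtea, I. Ca\c su, D. Com\u{a}nescu, \textit{Constraint optimization and $\SUN$ quantum control landscapes}, arXiv:2103.11132 (2021).

\bibitem{buescu} J. Buescu, H. M. Oliveira, \textit{Almost-global convergence to twisted states in discrete Huygens rings}, arXiv:2610.19953 (2026).

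\bibitem{fouquieres} P. de Fouquieres, S. G. Schirmer, \textit{A closer look at quantum control landscapes and their implication for control optimization}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 16 (2013), 1350021; arXiv:1004.3492.

\bibitem{laurent} T. Laurent, J. H. von Brecht, \textit{Deep linear networks with arbitrary loss: all local minima are global}, Proceedings of the 35th International Conference on Machine Learning (2018); arXiv:1712.01473.

\bibitem{pechen} A. N. Pechen, D. J. Tannor, \textit{Are there traps in quantum control landscapes?}, Phys. Rev. Lett. 106 (2011), 120402.

\bibitem{rabitz} H. Rabitz, M. Hsieh, C. Rosenthal, \textit{Quantum optimally controlled transition landscapes}, Science 303 (2004), 1998--2001.

\end{thebibliography}

\end{document}
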